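# The Price of Averaged Affectance in Downlink Transmission Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—A coordinator of $N$ base stations (BSs) can avoid the joint distribution of interference by storing only the mean affectance between pairs of beams. We ask how much throughput is lost, in the worst case, by the best coordinator that sees such a table, or more generally all moments of order at most $k\le\sqrt N$. For arbitrarily correlated channels, the loss factor is $N/k^2$ up to a squared logarithm. Planar geometry reduces it to its square root. With equal powers, one path loss exponent, aligned ideal sector beams, and arbitrary user distributions, the factor is $\sqrt N/k$ up to a squared logarithm, and $\Theta(\sqrt N/k)$ for omnidirectional antennas. The planar lower bound for general $k$ uses exponentially spaced BSs and tables of arbitrarily fine but finite precision. In both models, a bounded loss requires order $k=\Omega(\sqrt N)$, and this order suffices. The results concern information and place no limit on computation.**

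***Index Terms*—Millimeter-wave network, downlink coordination, affectance, correlated blockage, moment problem.**

## I. Introduction

In a dense millimeter-wave (mmWave) network, a downlink packet is received only if the combined interference from the active base stations (BSs) is small. This interference is random, and its components are dependent. A user equipment (UE) that moves toward the cell edge becomes vulnerable to many BSs at once, and one obstacle may shield it from many BSs at once.

Kim *et al.* [1] summarize this randomness by inter-BS affectance matrices (IBAMs), which hold one mean value for each pair of beams. They learn these means online and use them to decide which BSs transmit. The framework is proposed for unrestricted channel and mobility models. Their Remark 1 acknowledges that averaging costs some accuracy, but does not quantify the cost.

In this paper, we ask how large this cost can be when the table is used in the best possible way, and how many higher moments must be stored to remove it. The benchmark is the best transmission set chosen with knowledge of the full distribution. The main contributions are as follows:

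- For arbitrary channels, the worst-case loss from moments of order at most $k\le\sqrt N$ is $O(t)$ and $\Omega(t/\log^2(2t))$, where $t=N/k^2$. For the IBAM itself it is $\Theta(N)$.
- For planar networks with equal powers, one path loss exponent, and aligned ideal sectors, the loss is $\Omega(\sqrt t)$ and $O(\sqrt t\log^2N)$. For omnidirectional antennas it is $\Theta(\sqrt t)$. This lower bound uses finite precision and exponential spacing.
- With at least three sectors and a sufficiently high decoding threshold, even an exact IBAM loses $\Omega(\sqrt N)$ on a row of equally spaced BSs.

Section II reviews earlier work, and Section III gives the model and the two theorems. Section IV constructs the coordinators, and Section V proves the lower bounds. Section VI concludes.

## II. Related Work

### A. Affectance-based Approaches

Affectance is a standard tool for scheduling under signal to interference-plus-noise ratio (SINR) constraints [2], [3]. Dams *et al.* [4] showed that scheduling from mean gains loses only $O(\log^*N)$ under independent Rayleigh fading. Halldórsson and Tonoyan [5] improved this to a constant. They also showed that correlated log-normal shadowing does not lower the expected optimum by more than a constant factor. Random thinning followed by Markov's inequality, which we use twice, is standard in this literature.

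However, these results assume fixed receiver positions and a specified fading law. They do not cover the unrestricted mobility and channel distributions of [1].

### B. Moment-based Approaches

The closest mathematical work is that of Linial and Nisan [6]. They showed that, for $k\le\sqrt N$, intersections of at most $k$ out of $N$ events determine the probability of their union to within a factor $\Theta(N/k^2)$. The scale $k^2$ and the use of Chebyshev polynomials come from that work and from classical approximation theory. Decisions under unknown correlations are studied in [7], [8], and recent limits on decisions made from moments appear in [9], [10].

However, uncertainty about the *value* of a transmission set does not prevent a coordinator from *choosing* a good one. Our general lower bound must hide the identity of a good set of linear size. To do so, we combine moment matching with the known fact that disjointness of random $\sqrt r$-element subsets of an $r$-element set has no large all-disjoint rectangle [11], [12, Construction 2]. To our knowledge, neither of the two loss laws below has been determined before.

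## III. Motivation and System Model

### A. Motivation

Suppose that every affectance is 0 or 1 with equal probability. If the affectances at each UE are all equal, activating every BS gives $N/2$ expected successes. If they are independent, no set gives more than one. The two networks have the same IBAM.

Nevertheless, a coordinator that tosses a coin between one BS and all BSs obtains at least half of the optimum in both. We must therefore compare against every randomized coordinator, and not only against a particular admission rule.

### B. System Model

Let $\mathcal N=\{1,\dots,N\}$ be the set of BSs, with $N\ge2$. As in [1], the beam of each BS is given, and only the on/off decision remains. Let $v_{ij}\in[0,1]$ be the random affectance of BS $j$ on the UE of BS $i$. It is the interference from $j$, divided by the interference the UE can tolerate, and truncated at 1. Every UE is within range of its own BS.

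An *instance* $I$ specifies the law of the vector $(v_{ij})_{j\ne i}$ for each $i$. The throughput of a set $S$ and the optimum are

$$g_I(S)=\sum_{i\in S}\Pr\Big[\sum_{j\in S\setminus\{i\}}v_{ij}<1\Big],\qquad \mathrm{OPT}(I)=\max_{S\subseteq\mathcal N}g_I(S).\tag{1}$$

The event in (1) says exactly that the SINR exceeds its threshold. The inequality must be strict, since one overwhelming interferer contributes exactly 1.

*Definition 1:* The *order-$k$ table* of $I$ consists of the moments $\mathbb E[v_{ij_1}\cdots v_{ij_l}]$ with $1\le l\le k$, repeated indices allowed. An instance is *$\varepsilon$-consistent* with a received table if each entry is within $\varepsilon$ of the corresponding moment.

*Definition 2:* A *coordinator* maps a received table to a random set $R\subseteq\mathcal N$, independently of the current affectances. It has ratio $\rho$ at precision $\varepsilon$ on a class $\mathcal C$ if

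$$\rho\,\mathbb E\,g_I(R)\ge \mathrm{OPT}(I)$$

whenever $I\in\mathcal C$ is $\varepsilon$-consistent with the table. The *price* $\rho_k(\mathcal C)$ is the infimum of the ratios attainable at some precision $\varepsilon>0$.

Thus the table may be learned as accurately as desired. We consider two classes. The class $\mathcal A$ contains all instances.

The planar class $\mathcal P_M$ has BSs of equal power at distinct points $s_i\in\mathbb R^2$ and a fixed path loss exponent $\alpha>0$. The BSs share a codebook of $M$ disjoint open cones of angle $2\pi/M$. For $M=1$, the only cone is the whole plane. BS $i$ uses the cone $C_i$, its UE listens in the opposite cone, and there are no side lobes. The coordinator knows all $s_i$ and $C_i$.

The UE position $u_i\in s_i+C_i$ has an arbitrary law, subject to $0<d_i<d_{\max}$. Here $d_i=|u_i-s_i|$, and $d_{\max}\le\infty$ is the noise-limited range of the instance. The affectance of [1, eq. (3)] becomes

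$$v_{ij}=\chi_{ij}\min\Big\{1,\frac{\ell_i^\alpha}{|u_i-s_j|^\alpha}\Big\},\qquad \ell_i=\frac{\theta d_i}{(1-(d_i/d_{\max})^\alpha)^{1/\alpha}}\ge\theta d_i,\tag{2}$$

where $\chi_{ij}=\mathbb I[C_j=C_i,\ u_i-s_j\in C_i]$. The fixed constant $\theta=(b\beta)^{1/\alpha}$ is determined by the multi-user interference factor $b$ and the SINR threshold $\beta$.

### C. Main Results

Throughout, $1\le k\le\sqrt N$ and $t=N/k^2$.

*Theorem 1:* For arbitrary channels,

$$\frac{t}{4320\,(\lceil\ln t\rceil+2)^2}\le\rho_k(\mathcal A)\le108\,t,\qquad\text{and}\qquad \frac{4N}{27}\le\rho_1(\mathcal A)\le N.$$

The lower bounds hold even if the joint law of every $k$ affectances at each UE is known exactly.

*Theorem 2:* Let

$$\bar y=\min\{1,(\theta/2)^\alpha\},\quad D=(1+1/\theta)^\alpha,\quad L=(1+\lceil\log_2(N+1)\rceil)^{\min\{M-1,2\}}.$$

For every $M\ge1$,

$$\frac{\bar y}{28}\sqrt t\le\rho_k(\mathcal P_M)\le(4D^2+135)\,L\sqrt t.$$

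If $k=1$, $M\ge3$, and $\theta\ge2$, a lower bound of $\sqrt N/192$ holds even for exact tables and equally spaced BSs.

The bound $108t$ also applies to planar instances. Hence, in either class, the price stays bounded as $N\to\infty$ if and only if $k=\Omega(\sqrt N)$.

*Remark 1:* In [1], each mean is conditioned on the two beams meeting. The statements for $k=1$ hold for this version too. In each lower-bound family below, the conditional means agree across instances to the same precision as the unconditional ones. The upper bounds for $k=1$ use no table at all. In the worst case, therefore, the IBAM improves on having no table by at most a constant factor in $\mathcal A$, and by at most $O(L)$ in $\mathcal P_M$.

## IV. Moment-based Coordination Schemes

### A. Policy design for arbitrary channels

The policy evaluates a low-degree polynomial score for every set and then thins the best set at a random rate. Let $K=(\lfloor k/2\rfloor+1)^2>k^2/4$. The polynomial is the classical Jackson kernel, and its properties are verified in Appendix A.

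*Lemma 1:* There is a polynomial $f$ of degree at most $k$ with $f(0)=1$ such that $f\ge4/9$ on $[0,1/K]$ and $0\le f(y)\le\min\{1,(Ky)^{-2}\}$ on $(0,1]$.

For $S\subseteq\mathcal N$ and $i\in S$, define

$$n_S=\max\{|S|,K\},\qquad Y_i^S=\frac1{n_S}\sum_{j\in S\setminus\{i\}}v_{ij},\qquad \Phi_I(S)=\frac K{n_S}\sum_{i\in S}\mathbb Ef(Y_i^S).$$

The score $\Phi_I(S)$ is an affine function of the order-$k$ table. Let $\hat\Phi(S)$ be that function evaluated on the received table. Fix $\varepsilon=\varepsilon(N,k)>0$ so small that $|\hat\Phi(S)-\Phi_I(S)|\le1/3$ for all $S$ and all $\varepsilon$-consistent $I$.

**Algorithm 1** Moment-based coordination

1. Find a set $\hat S$ maximizing $\hat\Phi$, and let $G=\hat\Phi(\hat S)$.
2. Draw $x$ uniformly from $[0,1]$.
3. Activate each BS of $\hat S$ independently with probability $xK/n_{\hat S}$.

*Proposition 1:* Let $R_1$ be the output of Algorithm 1. For every $\varepsilon$-consistent instance $I$ and every set $S$,

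$$\mathbb E\,g_I(R_1)\ge G/9,\qquad g_I(S)\le3\max\{1,|S|/K\}\,G.\tag{3}$$

*Proof:* A singleton has $\hat\Phi=1$, so $G\ge1$. It follows that $\Phi_I(\hat S)\ge2G/3$ and $\Phi_I(S)\le4G/3$.

If $i$ succeeds under $S$, then $Y_i^S<1/K$, and so $f(Y_i^S)\ge4/9$. Since $f\ge0$, we obtain $\Phi_I(S)\ge\frac49\frac K{n_S}g_I(S)$. This proves the second inequality.

For the first, fix $i\in\hat S$, condition on its affectances, and write $z=KY_i^{\hat S}$. Given $x$, the other active BSs contribute an expected total affectance of $xz$. By Markov's inequality, $i$ is active and successful with probability at least

$$\frac K{n_{\hat S}}\int_0^1x(1-xz)_+\,dx.$$

The integral equals $1/2-z/3$ for $z\le1$ and $1/(6z^2)$ for $z\ge1$. In both cases it is at least $f(Y_i^{\hat S})/6$. Averaging and summing over $i$ gives $\mathbb E\,g_I(R_1)\ge\Phi_I(\hat S)/6\ge G/9$. ∎

Taking $S$ optimal gives the ratio $27\max\{1,N/K\}\le108t$. Activating a single BS gives the ratio $N$. This proves the upper bounds of Theorem 1.

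### B. Reduction of sector beams to one parameter

In the plane, we want to compare any two transmission sets by how much a given UE can tolerate under each. With omnidirectional antennas, only $\ell_i$ matters, up to constants. With sectors, the set of visible BSs also changes with $u_i$. The following lemma removes this dependence using the binary splitting familiar from range trees.

*Lemma 2:* Fix the BS positions and beams. Each pair $(i,u_i)$ can be given one of at most $L$ labels with the following property. For each label $a$, there are a set $P_a\subseteq\mathcal N$ and constants $\chi^a_{ij}\in\{0,1\}$ such that, whenever $(i,u_i)$ has label $a$, we have $i\in P_a$ and

$$D^{-1}w_{ij}(\ell_i)\le v_{ij}\le D\,w_{ij}(\ell_i)\quad\text{for all }j\in P_a\setminus\{i\},\tag{4}$$

where $w_{ij}(\ell)=\chi^a_{ij}\min\{1,(\ell/|s_i-s_j|)^\alpha\}$.

*Proof:* Each cone is defined by $\min\{M-1,2\}$ strict linear inequalities $\varphi>0$. For one such $\varphi$ defining $C_i$, let

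$$x_j=1+|\{j':\varphi(s_{j'})<\varphi(s_j)\}|,\qquad x(u)=|\{j':\varphi(s_{j'})<\varphi(u)\}|.$$

Then $\varphi(u-s_j)>0$ if and only if $x_j\le x(u)$. In particular, $x_i\le x(u_i)\le N$.

Let the *level* $l$ be the least nonnegative integer with $\lfloor x_i/2^l\rfloor=\lfloor x(u_i)/2^l\rfloor$. Then $l\le\lceil\log_2(N+1)\rceil$. If $l\ge1$, the rank $x_i$ lies in the lower half of this dyadic block of length $2^l$, and $x(u_i)$ lies in the upper half.

Call $j$ *eligible* at level $l$ if $l=0$ or if $x_j$ lies in the lower half of its own block. Thus $i$ is eligible. For every eligible $j$,

$$x_j\le x(u_i)\iff\lfloor x_j/2^l\rfloor\le\lfloor x_i/2^l\rfloor.\tag{5}$$

This is immediate for different blocks. In the same block, either $l=0$ and the ranks are equal, or $x_j$ is in the lower half and $x(u_i)$ is in the upper half.

Let the label $a$ be the tuple of levels. Let $P_a$ contain the BSs that are eligible at these levels for the inequalities of their own cones. By (5), $\chi_{ij}$ depends only on $a,i,j$ when $j\in P_a$ and $C_j=C_i$. It is zero when $C_j\ne C_i$. This defines $\chi_{ij}^a$.

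Finally, $|u_i-s_j|$ and $|s_i-s_j|$ differ by at most $d_i\le\ell_i/\theta$. Hence $\max\{\ell_i,|u_i-s_j|\}$ and $\max\{\ell_i,|s_i-s_j|\}$ are within a factor $1+1/\theta$ of each other, which gives (4). ∎

### C. Ratio analysis for planar networks

The idea is to borrow the optimal set of an independently drawn instance. This serves all but a few links often enough, and Algorithm 1 accounts for the remaining ones.

*Proposition 2:* $\rho_k(\mathcal P_M)\le\rho:=(4D^2+135)L\sqrt t$.

*Proof:* Fix the positions, the beams, and the received table, with $\varepsilon$ as in Section IV-A. Consider any finitely supported prior on the $\varepsilon$-consistent planar instances. Let $I$ be drawn from it, and put $W=\max_{R\subseteq\mathcal N}\mathbb E\,g_I(R)$. It suffices to show that

$$\mathbb E\,\mathrm{OPT}(I)\le\rho W.\tag{6}$$

Indeed, the minimax theorem for the payoff $\rho g_I(R)-\mathrm{OPT}(I)$ then gives a distribution of $R$ with ratio $\rho$ on any finite family of consistent instances. Each instance imposes a closed condition on the compact simplex of distributions. Therefore one distribution works for all of them.

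*Step 1: Fixing a label.* Let $S_I^*$ be optimal for $I$. For a label $a$ and $i\in S_I^*$, let $q_I(i)$ be the probability that $i$ succeeds under $S^*_I$ and $(i,u_i)$ has label $a$. This vanishes outside $S_I=S_I^*\cap P_a$. Choose $a$ such that

$$\mathbb E\sum_{i\in S_I}q_I(i)\ge\mathbb E\,\mathrm{OPT}(I)/L.\tag{7}$$

For $i\in S_I$, define the tolerance

$$\lambda_I(i)=\sup\Big\{\ell>0:\sum_{j\in S_I\setminus\{i\}}w_{ij}(\ell)\le D\Big\}\in(0,\infty].$$

The sum is continuous and nondecreasing in $\ell$, so it is at most $D$ exactly when $\ell\le\lambda_I(i)$. By (4), the event defining $q_I(i)$ implies $\ell_i\le\lambda_I(i)$.

*Step 2: Exceptional links.* Let $I'$ be an independent draw from the prior, and let $p=t^{-1/2}$. For $i\in S_I$, put

$$F_I(i)=\Pr_{I'}\big[i\in S_{I'},\ \lambda_{I'}(i)\ge\lambda_I(i)\big],\qquad X_I=\{i\in S_I:F_I(i)<p\}.$$

For each $i$, we claim that $\Pr[i\in X_I]<p$. If any instance has $i\in X_I$, take one of least tolerance, say $I_0$. Every instance with $i\in X_I$ is counted by $F_{I_0}(i)<p$, which proves the claim. Hence $\mathbb E|X_I|\le pN$.

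Removing transmitters cannot harm the remaining links, so $\sum_{i\in X_I}q_I(i)\le g_I(X_I)$. The number $G$ and the law of $R_1$ depend only on the received table. Thus (3) gives $G\le9W$ and

$$\mathbb E\sum_{i\in X_I}q_I(i)\le3(1+pN/K)G\le27(1+4\sqrt t)W\le135\sqrt t\,W.\tag{8}$$

*Step 3: The other links.* Form $R_2$ by drawing $I'$ and keeping each member of $S_{I'}$ independently with probability $1/(2D^2)$. Fix the true instance $I$ and a link $i\in S_I\setminus X_I$.

The events defining $q_I(i)$ and $F_I(i)$ are independent, so both occur with probability at least $p\,q_I(i)$. When they do, $i\in S_{I'}$ and $\ell_i\le\lambda_{I'}(i)$. Since $S_{I'}\subseteq P_a$, (4) gives

$$\sum_{j\in S_{I'}\setminus\{i\}}v_{ij}\le D\sum_{j\in S_{I'}\setminus\{i\}}w_{ij}(\ell_i)\le D^2.$$

After thinning, the expected affectance is at most $1/2$. By Markov's inequality, $i$ is then kept and successful with probability at least $1/(4D^2)$. Because $R_2$ is independent of $I$,

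$$W\ge\mathbb E\,g_I(R_2)\ge\frac p{4D^2}\,\mathbb E\sum_{i\in S_I\setminus X_I}q_I(i).\tag{9}$$

Combining (7)–(9) proves (6). ∎

For $k=1$, the polynomial of Appendix A is $f=1$, so Algorithm 1 ignores the table. The proof then applies to all instances with the given positions and beams, as stated in Remark 1.

*Remark 2:* Adding one macro BS of a different power costs at most a factor 2 in Proposition 2, because switching it off loses at most one success. Arbitrarily correlated shadowing is also allowed if it changes each affectance by a factor in $[1/\gamma,\gamma]$. One replaces $D$ by $\gamma D$ in (4).

## V. Performance Limits

### A. Indistinguishable distributions

All the lower bounds use the usual averaging principle. Suppose that a random instance $I$ is always consistent with one fixed table, and has fixed positions and beams in the planar case. Then every coordinator has ratio at least

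$$\frac{\mathbb E\,\mathrm{OPT}(I)}{\max_R\mathbb E\,g_I(R)}.\tag{10}$$

We also need a standard Chebyshev moment-matching construction (cf. [6]). It is proved in Appendix B.

*Lemma 3:* For $0<\eta<1$, there are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\eta,1]$ with equal moments up to order $k$ and $\nu_0(\{0\})\ge1-k^2\eta$.

### B. Lower bounds for arbitrary channels

Let $h=\lceil\ln t\rceil+2$, $r=108h^2$, and $n_0=2k^2+r$. The interference will be driven by $r$ hidden factors, and each BS will depend on $h$ of them.

*Lemma 4:* There are $h$-element sets $B_1,\dots,B_N\subseteq\{1,\dots,r\}$ such that, for every $H\subseteq\{1,\dots,r\}$ with $|H|\le2h^2$, fewer than $n_0$ indices $j$ satisfy $|B_j\cap H|\ge h/2$.

*Proof:* Split the factors into $h$ groups of size $108h$. Let each $B_j$ take one uniform element from each group, independently. For fixed $H$, the variable $|B_j\cap H|$ is a sum of independent indicators with total mean at most $h/54$. Since $e^4-1<54$, we have $\mathbb Ee^{4|B_j\cap H|}\le e^h$. Therefore

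$$\Pr[|B_j\cap H|\ge h/2]\le e^{-h}\le1/t.$$

The number $Z$ of such indices satisfies $\mathbb E2^Z\le e^{N/t}<4^{k^2}$, so $\Pr[Z\ge n_0]<2^{-r}$. A union bound over $H$ completes the proof. ∎

*Proof of the lower bounds in Theorem 1:* Fix these sets, and apply Lemma 3 with $\eta=1/(2rk^2)$. For $A\subseteq\{1,\dots,r\}$, define an instance $I_A$ as follows. At each UE $i$, draw independent variables $z_1,\dots,z_r$, with $z_c\sim\nu_1$ if $c\in A$ and $z_c\sim\nu_0$ otherwise. Given $z$, let the $v_{ij}\in\{0,1\}$ be independent, with

$$\Pr[v_{ij}=0\mid z]=\prod_{c\in B_j}(1-z_c).$$

The conditional probability of any pattern on $k$ affectances is a polynomial of degree at most $k$ in each $z_c$. Its expectation therefore does not depend on $A$. All the instances have exactly the same $k$-wise laws.

Choose $A$ by including each factor independently with probability $1/h$, and let $S_A=\{j:B_j\cap A=\emptyset\}$. At each UE, all $z_c$ with $c\notin A$ vanish with probability at least $1-rk^2\eta=1/2$. In that event, $S_A$ causes no interference. Thus

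$$\mathbb E\,\mathrm{OPT}(I_A)\ge\tfrac12N(1-1/h)^h\ge N/8.\tag{11}$$

Now fix a set $R$ and a link $i\in R$. Let $m_c=|\{j\in R\setminus\{i\}:c\in B_j\}|$. Averaged over $A$, the success probability of $i$ is

$$\mathbb E\prod_c(1-z_c)^{m_c}\le\prod_c\Big(1-\frac{1-e^{-\eta m_c}}h\Big)\le\exp\Big(-\frac1{2h}\sum_c\min\{1,\eta m_c\}\Big).\tag{12}$$

Here we used $z_c\ge\eta$ for $c\in A$, and $1-e^{-x}\ge\frac12\min\{1,x\}$.

Let $H=\{c:\eta m_c\ge1\}$. If $|H|>2h^2$, then (12) is at most $e^{-h}\le1/t$. Otherwise, by Lemma 4, at least $|R|-n_0$ members of $R\setminus\{i\}$ have more than $h/2$ factors outside $H$. The sum in (12) is then at least $\eta h(|R|-n_0)_+/2$. Summing over $i\in R$, and using $xe^{-\eta x/4}\le4/(e\eta)$, we get

$$\mathbb E\,g_{I_A}(R)\le\frac Nt+|R|e^{-\eta(|R|-n_0)_+/4}\le k^2+n_0+\frac4{e\eta}\le5rk^2.\tag{13}$$

By (10), (11), and (13), the ratio is at least $t/(40r)=t/(4320h^2)$.

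For $k=1$, the logarithm can be removed. Choose a uniformly random set $S\subseteq\mathcal N$. At each UE, let the affectances from $S$ equal one common fair bit, and let the others be independent fair bits. The marginals do not depend on $S$, and $\mathbb E\,\mathrm{OPT}\ge\mathbb E|S|/2=N/4$.

At a fixed UE, each interferer independently has probability $1/4$ of lying outside $S$ and having affectance 1. A fixed set $R$ thus has expected throughput at most $|R|(3/4)^{|R|-1}\le27/16$. The ratio is at least $4N/27$. ∎

*Remark 3:* These instances occur in the channel model of [1], where each BS–UE pair has a random path loss exponent. Neglect noise, assume $b\beta\ge1$, and place the BSs in one sector at distance $d$ from a common UE location. Give the serving links exponent 2, and give each interfering link exponent 2 or 3.3 according to its bit. For large $d$, the affectances are then 1 and $b\beta d^{-1.3}<1/N$. Replacing 0 by this small value changes neither the successes nor the equality of the tables.

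### C. Lower bounds for planar networks

Both constructions have $d_{\max}=\infty$, and all BSs use the same cone.

*Proposition 3:* $\rho_k(\mathcal P_M)\ge\bar y\sqrt t/28$.

*Proof:* Fix any precision $\varepsilon>0$. Let $p=t^{-1/2}$, $n=pN$, and $\sigma=\bar y/(4n)$, so that $n\ge1$ and $pn=k^2$. Apply Lemma 3 with $\eta=1/(2k^2)$.

Choose a set $S$ by including each BS independently with probability $p$. Let $Z_i\sim\nu_0$ for $i\in S$ and $Z_i\sim\nu_1$ otherwise, and put $Y_i=\sigma+(\bar y-\sigma)Z_i$. The first $k$ moments of $Y_i$ do not depend on $S$. Always $\sigma\le Y_i\le\bar y$. If $i\in S$, then $\Pr[Y_i=\sigma]\ge1/2$, and if $i\notin S$, then $Y_i\ge\bar y\eta$.

Let $\mathbf e$ be a unit vector in the common cone. For a large $\Lambda$, set

$$s_i=\Lambda^i\mathbf e,\qquad u_i=(1+x_i)\Lambda^i\mathbf e,\qquad\text{where }\Big(\frac{\theta x_i}{1+x_i}\Big)^\alpha=Y_i.$$

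A solution $x_i\in(0,1]$ exists because $Y_i\le(\theta/2)^\alpha$. By (2),

$$Y_i\le v_{ij}\le Y_i(1-1/\Lambda)^{-\alpha}\quad(j<i),\qquad v_{ij}\le\Big(\frac\theta{\Lambda-2}\Big)^\alpha\quad(j>i).$$

Choose $\Lambda$ so large that $|v_{ij}-Y_i\mathbb I[j<i]|\le\min\{\varepsilon/k,1/(4N)\}$ always. Every instance is then $\varepsilon$-consistent with the table of the variables $Y_i\mathbb I[j<i]$, which does not depend on $S$.

Condition on $i\in S$. By Markov's inequality, $\sigma|S\setminus\{i\}|<1/2$ with probability at least $1/2$. Independently, $Y_i=\sigma$ with probability at least $1/2$. When both hold, the affectance from $S$ on $i$ is below $3/4$. Hence $\mathbb E\,\mathrm{OPT}\ge n/4$.

In a fixed set $R$, a link $i$ with $m$ predecessors can succeed only if $mY_i<1$. This requires $i\in S$ once $m\ge2k^2/\bar y$, and it is impossible once $m\ge1/\sigma$. Therefore

$$\mathbb E\,g_I(R)\le1+\frac{2k^2}{\bar y}+\frac p\sigma\le\frac{7k^2}{\bar y}.$$

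Now (10) gives the ratio $\bar yn/(28k^2)=\bar y\sqrt t/28$. ∎

The last construction needs no blockage, no estimation error, and no exponential spacing.

*Proposition 4:* If $M\ge3$ and $\theta\ge2$, every coordinator that receives the exact order-1 table has ratio at least $\sqrt N/192$ on a row of equally spaced BSs.

*Proof:* Put BS $j$ at $(j,0)$, with the axis of the common cone vertical. For any integer interval $J\subseteq\mathcal N$ containing $i$, there is a position of UE $i$ from which exactly the BSs of $J$ are visible. Its distances to these BSs differ by a factor of at most $1/\cos(\pi/M)\le2\le\theta$. Hence $v_{ij}=\mathbb I[j\in J]$.

Let $\Delta=\lceil\sqrt N\rceil\ge2$, $i^-=\max\{1,i-\Delta\}$, and $i^+=\min\{N,i+\Delta\}$. Each UE has one of two mobility types:

- A UE of type 0 sees $[i^-,i^+]$ or $[1,N]$, with probability $1/2$ each.
- A UE of type 1 sees $[1,i^+]$ or $[i^-,N]$, with probability $1/2$ each.

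Both types have mean affectance 1 inside $[i^-,i^+]$ and $1/2$ outside. Give each link type 0 independently with probability $1/\Delta$.

Activate the type-0 links that have no other type-0 link within distance $\Delta$. Each succeeds with probability at least $1/2$, so

$$\mathbb E\,\mathrm{OPT}\ge\frac N{2\Delta}\Big(1-\frac1\Delta\Big)^{2\Delta}\ge\frac N{32\Delta}\ge\frac{\sqrt N}{64}.$$

In a fixed set $R$, consider a member other than the leftmost and the rightmost. It can succeed only if it has type 0 and no other member of $R$ lies within distance $\Delta$. At most $\lceil N/(\Delta+1)\rceil\le\Delta$ members are isolated in this way. Thus $\mathbb E\,g_I(R)\le3$, and (10) gives the claim. ∎

Propositions 2–4 prove Theorem 2.

## VI. Conclusion and Future Work

We determined, up to squared logarithmic factors, the worst-case throughput loss of coordinating from affectance moments of order at most $k\le\sqrt N$, learned to arbitrary finite precision. It is $N/k^2$ for arbitrary channels and $\sqrt N/k$ for planar equal-power networks with one path loss exponent and aligned ideal sectors. Longer training and better optimization cannot remove this loss. A constant-factor guarantee from low-order moments therefore needs further assumptions, such as restrictions on mobility and blockage.

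The logarithmic gaps remain open for $k\ge2$ in Theorem 1 and for $M\ge2$ in Theorem 2. It is also open whether the planar ratio can be attained in polynomial time, and how it changes when the codebooks are not aligned.

## Appendix A: Proof of Lemma 1

Let $m=\lfloor k/2\rfloor+1$, so that $K=m^2$. For $y=\sin^2\phi$, define

$$\psi(y)=\frac{\sin^2(m\phi)}{m^2\sin^2\phi}=\frac1{m^2}\sum_{a,a'=1}^m\cos\big(2(a-a')\phi\big).$$

Since $\cos2\phi=1-2y$, the second expression is a polynomial in $y$ of degree at most $m-1$, with $\psi(0)=1$. The two expressions give $0\le\psi(y)\le\min\{1,1/(Ky)\}$.

For integers $l$, we have $\cos(2l\phi)=1-2\sin^2(l\phi)\ge1-2l^2y$. The average of $(a-a')^2$ is $(m^2-1)/6$. Hence $\psi(y)\ge1-Ky/3$, and $f=\psi^2$ has all the required properties. ∎

## Appendix B: Proof of Lemma 3

Let $Q(y)=T_k\big((1+\eta-2y)/(1-\eta)\big)$, where $T_k$ is the Chebyshev polynomial. There are points $\eta=y_0<\dots<y_k=1$ with $Q(y_l)=(-1)^l$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies

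$$P(0)=\sum_{l=0}^k\omega_lP(y_l),\qquad\omega_l=\prod_{l'\ne l}\frac{y_{l'}}{y_{l'}-y_l}.\tag{14}$$

The sign of $\omega_l$ is $(-1)^l$. Write $\sqrt\eta=\tanh\xi$, so that $Q(0)=\cosh(2k\xi)$. Adding (14) for $P=1$ and $P=Q$ gives

$$\Omega:=\sum_{l\text{ even}}\omega_l=\frac{1+Q(0)}2=\cosh^2(k\xi).$$

With $\delta_y$ denoting the unit mass at $y$, define

$$\nu_1=\frac1\Omega\sum_{l\text{ even}}\omega_l\delta_{y_l},\qquad\nu_0=\frac1\Omega\Big(\delta_0+\sum_{l\text{ odd}}|\omega_l|\delta_{y_l}\Big).$$

By (14), these are probability measures with equal moments up to order $k$. Finally,

$$\nu_0(\{0\})=1-\tanh^2(k\xi)\ge1-k^2\tanh^2\xi=1-k^2\eta.\qquad∎$$
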